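# Temperature, Shift-Curvature, and the Worst-Case Generalization of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the temperature $T$ of SGD (learning rate over batch size) often improves test performance. We determine how much improvement temperature can guarantee. We study multi-epoch SGD without injected noise on $N$ samples, for bounded nonconvex losses with three bounded derivatives, in any dimension. We assume that $T$ is below a ceiling set by the smoothness and the weight-decay time. Let $\mathcal A$ be the log-expansion that unstable curvature accumulates along the run in the worst direction, and $\mathcal K$ its sum over all directions. First, the expected generalization gap is at most
$$\varepsilon=\frac{\sqrt{n\,\min(n,\,1+\mathcal K)}}{N},\qquad n=\min\Big(N,\frac{1+\mathcal A}{T}\Big),$$
up to a logarithm and factors depending on the smoothness and the weight-decay time. Second, for runs that end in a strongly convex basin of both the train and test losses, the expected shift-curvature is at most $1/N+\varepsilon^2$, up to similar factors and the conditioning of the basin. Third, when these factors are constant and the budget for $\mathcal A$ is at least of order $\log N$, a single learning problem attains both rates at every admissible batch size, up to logarithms. So for fixed expansion budgets, temperature does not help in the worst case below $T\approx\mathcal A/N$. Well above that value it prevents overfitting, however many directions are unstable.

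## 1. Introduction

Small batches and large learning rates often give better test performance than nearly noiseless training (Keskar et al., 2016; Smith et al., 2020). Bradley, Gomez-Uribe and Vuyyuru (2021) propose an explanation. The test loss at a train minimum exceeds the loss at the nearby test minimum by about the *shift-curvature* $\frac12 s^\top C^{\rm test}s$, where $s$ joins the two minima and $C^{\rm test}$ is the test Hessian. In their experiments this term falls as the temperature rises. Their theory uses a diffusion approximation with a zero-curl assumption, and it adds isotropic noise when the model is overparametrized. It also treats the shift as given, although the shift and the minimum that SGD selects come from the same sample.

This leaves open the question behind their work. Does SGD's own noise provably reduce overfitting and shift-curvature on nonconvex losses, and by how much?

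We answer this question in the worst case over smooth losses, given how much unstable curvature the run meets. We find that curvature and temperature control different things. Unstable curvature limits *how much information* SGD can extract from the training set. Temperature limits *how many examples* that information can concern, because at high temperature few examples are drawn while an instability lasts. The gap is the geometric mean of these two quantities divided by $N$. The shift-curvature is the square of the gap plus a floor of order $1/N$.

In more detail, the upper bounds concern the discrete algorithm and hold for any number of epochs. They use only Hessians along the observed run, and they do not depend on the dimension. Directions of near-zero curvature cost nothing, even when they rotate as the parameters move. This makes precise an intuition that Bradley et al. left open. The bounds are also at most linear in the accumulated instability, whereas stability bounds are exponential in it (Hardt et al., 2016; Richards and Rabbat, 2021). Our lower bound shows that temperature is responsible for this gain: with only logarithmic instability, full-batch descent can have a constant gap.

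Sections 2 and 3 give the setup and the results. Section 4 derives the upper bounds from three lemmas, which are proved in the appendices. Section 5 proves the lower bound. Sections 6 and 7 discuss related work and limitations.

## 2. Setup

The training examples $x_1,\dots,x_N$ are i.i.d. The loss $U(x,\theta)$ takes values in $[0,1]$, with $\theta\in\mathbb R^p$. We assume that for all $x,\theta,\theta'$,
$$|\partial_\theta U|\le G,\qquad \|\partial_\theta^2U\|\le L,\qquad \|\partial^2_\theta U(x,\theta)-\partial^2_\theta U(x,\theta')\|\le H|\theta-\theta'|, \tag{1}$$
where $\|\cdot\|$ is the operator norm. The train loss $U^{\rm tr}$ is the sample average of $U$, and the test loss $U^{\rm test}$ is its population average.

SGD with learning rate $\lambda$, batch size $B$, temperature $T=\lambda/B$ and weight decay $\alpha\in[0,1]$ is
$$\theta_{t+1}=F_t(\theta_t),\qquad F_t(\theta)=(1-\alpha)\theta-T\sum_{i\in\mathcal B_t}\partial_\theta U(x_i,\theta),\qquad 0\le t<t_f .$$
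We assume that $B$ divides $N$ and that the batches $\mathcal B_t$ of each epoch partition the training set. The batch order and $\theta_0$ are independent of the data, and we condition on them. The output is $\hat\theta=\theta_{t_f}$, and its gap is $\Delta=U^{\rm test}(\hat\theta)-U^{\rm tr}(\hat\theta)$.

**Unstable curvature.** The Jacobian $J_t=\partial_\theta F_t(\theta_t)$ is $(1-\alpha)I$ minus $\lambda$ times the minibatch Hessian. Let $\sigma_{t,1}\ge\sigma_{t,2}\ge\cdots$ be its singular values, let $\kappa=1-\alpha/2$, and put
$$A_t=\log^+\frac{\sigma_{t,1}}{\kappa},\qquad K_t=\sum_j\log^+\frac{\sigma_{t,j}}\kappa,\qquad \mathcal A=\sum_tA_t,\qquad \mathcal K=\sum_tK_t .$$
Thus $\mathcal A\le\mathcal K$. A Hessian eigenvalue $h$ contributes only if $\lambda h<-\alpha/2$ or $\lambda h>2-3\alpha/2$. That is, it must be negative or near or past the edge of stability.

**Windows.** Let $m=\min(t_f,\lceil5/\alpha\rceil)$ and $\tau=\lambda m$. So $\tau$ is the weight-decay time, or the total training time if that is shorter. Split the run into $W=\lceil t_f/m\rceil$ consecutive *windows*, all of $m$ steps except possibly the first. A window uses at most $mB=\tau/T$ examples. If $W>1$, then $\kappa^m\le1/8$. We write $A(w)$ and $K(w)$ for the sums of $A_t$ and $K_t$ over window $w$.

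**Shift.** Fix $\mu,r_0>0$, and regularize both losses by adding $\alpha|\theta|^2/(2\lambda)$. Let $\mathcal T$ be the set of local minima of the regularized test loss around which it is $\mu$-strongly convex on the closed ball of radius $6r_0$. The run *settles* if:

- $\hat\theta$ is within $r_0$ of some $\theta^{\rm test}\in\mathcal T$, and
- on the ball of radius $6r_0$ about $\theta^{\rm test}$, the regularized train loss is $\mu$-strongly convex and has a critical point $\theta^{\rm tr}$.

This is a quantitative form of the assumption of Bradley et al. that the train and test minima are strict and close together. For a settled run, $s=\theta^{\rm test}-\theta^{\rm tr}$, and $C^{\rm test}$ is the regularized test Hessian at $\theta^{\rm test}$.

The smoothness constants enter through
$$\Lambda=1+G^2\tau+L\tau+GH\tau^2+G\tau/r_0 .$$
For statements about the gap alone, the last term may be dropped. The letters $c$ and $C$ denote positive absolute constants, and $c_0=10^{-6}$. We have not optimized any constant.

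## 3. Main Results

Define the following random quantities, all computable from the run:
$$n=\min\Big\{N,\ (1+\mathcal A)\frac\tau T\Big\},\qquad k=\min\big\{n,\ \Lambda(1+\mathcal K)\log 2W\big\},\qquad \varepsilon=\frac{\sqrt{nk}}N . \tag{2}$$

**Theorem 1 (gap).** *Assume (1) and $T\le c_0\tau/\Lambda$. Then, for every dimension and every number of steps,*
$$|E\Delta|\le C\,E\varepsilon,\qquad E\Delta^2\le C\big(\Lambda/N+E\varepsilon^2\big).$$

Since $k\le n$, the theorem gives in particular
$$|E\Delta|\le C\,\frac{\tau\,(1+E\mathcal A)}{TN}. \tag{3}$$
This bound does not involve the number of unstable directions. For example, suppose that at most $t_0$ steps have $A_t>0$, at times that may depend on the data. Then $\mathcal A\le2\lambda Lt_0$, so (3) is linear in $t_0$.

**Theorem 2 (shift-curvature).** *Under the same assumptions,*
$$E\Big[\tfrac12s^\top C^{\rm test}s\cdot\mathbf 1\{\text{the run settles}\}\Big]\le C\,\frac{(L+\alpha/\lambda)G^2}{\mu^2}\Big(\frac\Lambda N+E\varepsilon^2\Big).$$

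Our third result shows that the dependence on temperature is correct. In it the loss and the learning rate stay fixed, and only the batch size changes.

**Theorem 3 (lower bound).** *Let $\alpha=1/2$. There are absolute constants $\lambda,G,L,H,\mu,r_0$ with the following property. Let $N\ge2$ be a power of two, and let $C\log N\le A\le K$. Then there are a data distribution, a loss satisfying (1) and an initial point such that, for every $B$ dividing $N$ and every $t_f\ge A$, the run always settles and has $\mathcal A\le A$ and $\mathcal K\le K$, while*
$$E\Delta\ge c\,\varepsilon_*,\qquad E\big[\tfrac12s^\top C^{\rm test}s\big]\ge c\Big(\frac1N+\varepsilon_*^2\Big).$$
*Here $n_*=\min(N,AB)$ and $\varepsilon_*=\sqrt{n_*\min(n_*,K/\log N)}\,/N$.*

In Theorem 3, $\Lambda$ is constant and $\tau/T=10B$. So Theorems 1 and 2 apply as soon as $B$ exceeds an absolute constant $B_0$, and $\varepsilon\le C\sqrt{\log N\,\log t_f}\;\varepsilon_*$. If $K\ge n_*\log N$, then $\varepsilon\le C\varepsilon_*$.

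### 3.1 Three temperature regimes

Consider runs with $\mathcal A\le A$ and $\mathcal K\le K$, where $C\log N\le A\le K\le N$. Ignoring logarithms and taking $\tau$ and $\Lambda$ constant, the worst-case rates are as follows.

| Temperature | Expected gap | Expected shift-curvature |
|---|---|---|
| $T\le A/N$ | $\sqrt{K/N}$ | $K/N$ |
| $A/N\le T\le A/K$ | $\sqrt{AK/T}\,/N$ | $1/N+AK/(TN^2)$ |
| $A/K\le T\le c$ | $A/(TN)$ | $1/N+A^2/(TN)^2$ |

The contrast is strongest when many directions are briefly unstable. Take $A=\lceil C\log N\rceil$ and $K=AN$ in Theorem 3. On this one problem, for all $B\ge B_0$ dividing $N$ and all $t_f\ge A$, the three theorems give
$$E\Delta\asymp\min\Big\{1,\frac{\log N}{TN}\Big\},\qquad E\big[\tfrac12s^\top C^{\rm test}s\big]\asymp\frac1N+\min\Big\{1,\frac{\log N}{TN}\Big\}^2,$$
with absolute constants. Full-batch descent has a constant gap and a constant shift-curvature. SGD at constant temperature has gap of order $(\log N)/N$ and shift-curvature of order $1/N$. All the minima reached in this problem have the same Hessian, so temperature lowers the shift-curvature entirely by shortening the shift.

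## 4. Stochastic Gradient Descent with Deleted Examples

In this section we prove Theorems 1 and 2. Let $n_0=\min(N,\tau/T)$. If $\Lambda>c_0N$, then $\tau/T>N$, so $n=N$ and $\varepsilon\ge c$, and the bounds (4) below are trivial. We therefore assume $\Lambda\le c_0n_0$.

### 4.1 Two observables

For the gap we use $\xi(x,\theta)=U^{\rm test}(\theta)-U(x,\theta)$.

For the shift, note that $\mathcal T$ does not depend on the data and that its points are more than $6r_0$ apart. Let $\psi(\theta)$ be a nearest point of $\mathcal T$, let $\chi(\theta)=\min\{1,(2-{\rm dist}(\theta,\mathcal T)/r_0)_+\}$, and use
$$\xi(x,\theta)=\frac{\chi(\theta)}{2G}\big[\partial_\theta U(x,\psi(\theta))-\partial_\theta U^{\rm test}(\psi(\theta))\big].$$
Any function $\chi(\theta)u(\psi(\theta))$ with $|u|\le1$ is $(1/r_0)$-Lipschitz, because two points with $\chi>0$ and different $\psi$ are at least $2r_0$ apart.

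Both observables therefore satisfy $|\xi|\le1$ and $E_x\xi(x,\theta)=0$, and both are Lipschitz in $\theta$ with constant $2\Lambda/(G\tau)$. Let $S=\sum_i\xi(x_i,\hat\theta)$. We will prove for both that
$$|ES|\le C\,E\sqrt{nk},\qquad E|S|^2\le C\big(\Lambda N+E[nk]\big). \tag{4}$$

For the first observable, (4) is Theorem 1. For the second, strong convexity gives on a settled run
$$\mu|s|\le|\partial_\theta U^{\rm tr}(\theta^{\rm test})-\partial_\theta U^{\rm test}(\theta^{\rm test})|=2G|S|/N .$$
Since $\|C^{\rm test}\|\le L+\alpha/\lambda$, Theorem 2 follows.

### 4.2 Three lemmas

A perturbation made in window $w$ is amplified only if later expansion outruns weight decay. We measure this by
$$z_w=\max_{v\ge w}\Big(\sum_{u=w}^v(A(u)-1)\Big)_+,\qquad \varphi_j=\min\Big\{1,\max_{w\text{ uses example }j}z_w\Big\},$$
with $\varphi_j=0$ for unused examples.

Let $\mathcal E$ be the union of all intervals of windows on which the mean of $A(u)$ exceeds $1/2$. A minimal subfamily covering $\mathcal E$ covers each window at most twice, so $|\mathcal E|\le4\mathcal A$. Every window with $z_w>0$ lies in $\mathcal E$. The set $R_*$ of examples used in $\mathcal E$ satisfies
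$$|R_*|\le\min(N,\,4\mathcal A\tau/T)\le4n .$$
This count is where temperature helps.

For $I\subset\{1,\dots,N\}$, let $F^I_t$ be $F_t$ with the terms $i\in I$ omitted. Let $\hat\theta^{(i)}$ and $\varphi^{(i)}_j$ be the output and the weights computed from the run that uses $F^{\{i\}}_t$. They do not depend on $x_i$. Call $i$ *tame* if $\varphi_i<1$ or $\varphi_i^{(i)}<1$.

**Lemma 4.** *For tame $i$ there are numbers $d_i,h_i\ge0$ such that, for all $j$ and $x$,*
$$|\varphi_j-\varphi_j^{(i)}|\le d_i\,\mathbf 1\{j\in R_*\},\qquad |\xi(x,\hat\theta)-\xi(x,\hat\theta^{(i)})|\le h_i .$$
*Their sums over tame $i$ satisfy $\sum d_i\le Ck$ and $\sum h_i\le C\Lambda$.*

Deleting any other example may change the output completely. The next lemma says that the output can still be guessed without the deleted examples, with probability $e^{-O(\mathcal K)}$. Given $I$, define for $t$ in window $w$
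$$\beta_t=T|\mathcal B_t\cap I|,\qquad r_w=100\,G\sum_{v\le w}2^{v-w}\beta(v),\qquad \nu_t=\lambda Hr_w+L\beta_t .$$
Here $w=1,\dots,W$, and $\beta(w)$ and $\nu(w)$ again denote window sums. Call $I$ *light* if $\nu(w)\le1/100$ for all $w$.

**Lemma 5.** *For each $I$ there is a probability measure $\pi_I$ on $\mathbb R^p$ that depends only on the examples outside $I$. If $I$ is light, then for every training set*
$$\pi_I\{y:|y-\hat\theta|\le r_W/8\}\ge e^{-512\mathcal K}.$$

This description limits how much any fixed group of examples can be overfitted.

**Lemma 6.** *Suppose that $\Lambda\log 8W\le c_0n_0$. For both observables, every fixed index set $R$ and every integer $Q\ge1$,*
$$P\Big(\mathcal K\le Q\ \text{ and }\ \Big|\sum_{i\in R}\xi(x_i,\hat\theta)\Big|^2>C\Lambda Q|R|\Big)\le2e^{-Q}.$$

### 4.3 Proof of (4)

Write $S=V+Y$, where
$$V=\sum_jX_j,\qquad X_j=(1-\varphi_j)\xi(x_j,\hat\theta),\qquad Y=\sum_j\varphi_j\xi(x_j,\hat\theta).$$
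Since $\Lambda\le n_0\le n$, we always have $\Lambda\le Ck$ and $\Lambda n_0\le Cnk$.

**The term $V$.** Put $X^{(i)}_j=(1-\varphi^{(i)}_j)\xi(x_j,\hat\theta^{(i)})$ and $V^{(i)}=\sum_{j\ne i}X_j^{(i)}$. Integrating over $x_i$ gives $EX_i^{(i)}=0$ and $E\langle X_i^{(i)},V^{(i)}\rangle=0$.

If $i$ is not tame, then $X_i=X_i^{(i)}=0$. If $i$ is tame, Lemma 4 gives
$$|X_i-X_i^{(i)}|\le d_i+h_i,\qquad |V-V^{(i)}|\le1+4nd_i+Nh_i .$$
Hence $|EV|\le C\,Ek\le C\,E\sqrt{nk}$. Moreover,
$$E|V|^2=\sum_iE\big[\langle X_i-X_i^{(i)},V\rangle+\langle X_i^{(i)},V-V^{(i)}\rangle\big]\le C\,E\big[k|V|+nk+\Lambda N\big].$$
Using $Ck|V|\le\frac12|V|^2+\frac12C^2k^2$ and $k\le n$, we obtain (4) for $V$.

**The term $Y$.** We have $Y=\int_0^1\sum_{j:\varphi_j>a}\xi(x_j,\hat\theta)\,da$. Each level set $\{j:\varphi_j>a\}$ is the set of examples used in some subset of $\mathcal E$. In particular, $|Y|\le4n$.

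If $\Lambda\log8W>c_0n_0$, then $n\le(1+\mathcal K)n_0$ implies $k\ge c_0n/3$. So $|Y|\le C\sqrt{nk}$, and we are done.

Otherwise Lemma 6 applies. For each integer $l\ge1$, there are at most $(2W)^{4l}$ sets $R$ that consist of the examples used in at most $4l$ windows. Let $Z_l$ be the least integer $u\ge0$ such that all these sets satisfy
$$\Big|\sum_{i\in R}\xi(x_i,\hat\theta)\Big|^2\le C\Lambda\big(\lceil6l\log2W\rceil+u\big)|R|,$$
and set $Z_l=0$ if $\mathcal K>l$. A union bound gives $P(Z_l>u)\le2\cdot4^{-l}e^{-u}$, so $EZ_l\le4^{1-l}$.

Now take $l=\lfloor\mathcal K\rfloor+1$. Every level set is one of these sets $R$, and its size is at most $\min(4n,4ln_0)$. Combining this with $|Y|\le 4n$ gives
$$|Y|^2\le Cnk+Z,\qquad Z=C\Lambda n_0\sum_{l\ge1}lZ_l,\qquad EZ\le C\Lambda n_0 .$$
Since $\Lambda n_0\le Cnk$ always holds, we get $E|Y|\le C\,E\sqrt{nk}$ and $E|Y|^2\le C\,E[nk]$. This proves (4). ∎

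## 5. A Problem That Attains the Bounds

We now prove Theorem 3. The run will average the examples seen during a fixed number of steps, magnify that average, and enter a basin labeled by it. We work in a Hilbert space and reduce to finite dimension at the end. A *regular* map is one whose values and first three derivatives are bounded by absolute constants.

**A regular doubling map.** Let $\Phi:\mathbb R^d\to L^2(\mathbb R^d)$ send $v$ to the normalized function $y\mapsto e^{-|y-v|^2}$. Then $\langle\Phi(v),\Phi(v')\rangle=e^{-|v-v'|^2/2}$. Its $j$th derivative in a unit direction has norm $\sqrt{(2j-1)!!}$. By polarization, each derivative of $\Phi$ is bounded independently of $d$.

Suppose that $|f-\Phi(v_0)|<\delta$ for a small absolute constant $\delta$. Then $v\mapsto\langle f,\Phi(v)\rangle$ differs from $e^{-|v-v_0|^2/2}$ by $O(\delta)$, together with its first four derivatives. So it has a unique maximizer $v(f)$, and this lies in the region $|v-v_0|<1/4$, where its Hessian is at most $-I/2$. Implicit differentiation bounds the first three derivatives of $v(f)$ by absolute constants.

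Multiply $\Phi(2v(f))$ by a smooth cutoff in $|f-\Phi(v(f))|^2$, and extend by zero. The result is a regular map $\Gamma$ with $\Gamma(\Phi(v))=\Phi(2v)$, whose derivative at each $\Phi(v)$ has rank at most $d$.

**Data.** For a small constant $c_1$, let $l=\lfloor c_1A/\log N\rfloor$ and $d=\min(N,\lfloor K/A\rfloor)$. Let $q$ be the largest power of two not exceeding $c_1A$, and let $k_0$ be the largest odd number not exceeding $dl$. When $A\ge C\log N$ with $C$ large, $k_0\ge c\min(N,K/\log N)$.

Let $x$ be uniform on $\{\pm1\}^{k_0}$, arranged in a $d\times l$ array padded with zeros. Define the linear map
$$\gamma(x)_a=d^{-1/2}\sum_{j=1}^l(8N)^{-j}x_{aj},\qquad a=1,\dots,d,$$
so that $|\gamma(x)|\le1$. Let $\mathcal Z=([-1,1]\cap N^{-1}\mathbb Z)^{k_0}$. For two distinct points of $\mathcal Z$, consider the first differing entry in some row. It shows that their images under $\gamma$ are at least $d^{-1/2}(8N)^{-l}/(2N)$ apart. So for some $q'\le Cl\log N$, the points $\Phi(2^{q'}\gamma(z))$ with $z\in\mathcal Z$ are more than $1$ apart.

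**Stages.** Consider $t_*=q+1+q'$ maps $g_0,\dots,g_{t_*-1}$. The first $q$ are $g_t(x,v)=v+\gamma(x)/q$, the next is $\Phi$, and the last $q'$ are $\Gamma$.

Give each stage $t=0,\dots,t_*$ a unit vector $e_t$ and its own copy of the appropriate register space, with projection $P_t$. Thus $g_t$ maps register $t$ to register $t+1$. Take all these vectors and spaces mutually orthogonal, and add one more orthogonal unit vector $e_*$. For $z\in\mathcal Z$, let
$$p_z=e_{t_*}+\Phi(2^{q'}\gamma(z)),\qquad h_z(x)={\rm sign}\sum_j{\rm sign}(z_j)\,x_j,$$
with ${\rm sign}\,0=1$. Define
$$\ell(x,\theta)=\omega_0(|\theta|^2)\Big[\frac{|\theta|^2}4-\sum_{t<t_*}\omega_1(\langle\theta,e_t\rangle)\big\langle\theta,\,e_{t+1}+g_t(x,P_t\theta)\big\rangle-\sum_{z\in\mathcal Z}\omega_2(|\theta-p_z|^2)\Big(\langle\theta,p_z\rangle+\frac{h_z(x)}{24}\big(1+\langle\theta,e_*\rangle\big)\Big)\Big].$$
The three fixed smooth cutoffs are as follows:

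- $\omega_0$ equals $1$ below $3$ and $0$ above $4$.
- $\omega_1$ equals $0$ below $1/2$ and $1$ above $3/4$.
- $\omega_2$ equals $1$ below $1/16$ and $0$ above $1/4$.

Where $\omega_0\neq0$, at most sixteen terms of the first sum and one term of the second are active. So $\ell$ is regular. Set $U=\frac12+\ell/\lambda$, with the absolute constant $\lambda$ large enough that $U\in[0,1]$, and start at $\theta_0=e_0$.

**Dynamics.** Consider a state $e_t+v$ with $t<t_*$, where $v$ is in register $t$ and $|v|\le1$. Near it, the SGD map is the gradient of $\langle\theta,e_{t+1}+\bar g_t(P_t\theta)\rangle$, where the bar denotes the batch average. Since $P_{t+1}\theta=0$ at this state, the next state is $e_{t+1}+\bar g_t(v)$. Along the run, the Jacobian has bounded norm and rank at most $2d$.

Because $q$, $B$ and $N$ are powers of two, the first $q$ steps use $n'=\min(N,qB)\ge cn_*$ examples equally often. Their mean $z$ belongs to $\mathcal Z$, and the run reaches $p_z$ at time $t_*$.

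Within distance $1/4$ of $p_z$, the regularized per-example loss equals
$$\frac1\lambda\Big[\frac12|\theta-p_z|^2-\frac{h_z(x)}{24}\big(1+\langle\theta,e_*\rangle\big)\Big]+\text{const}.$$
So every later iterate is $p_z+\bar h_ze_*/24$, and every later Jacobian vanishes. Therefore $\mathcal A\le Ct_*$ and $\mathcal K\le Cdt_*$. Since $t_*\le Cc_1A$, a small $c_1$ gives $t_*\le A$, $\mathcal A\le A$ and $\mathcal K\le K$.

Let $\hat h=N^{-1}\sum_ih_z(x_i)$. Since $E_xh_z(x)=0$, the run settles with $\mu=1/\lambda$, $r_0=1/24$ and $\theta^{\rm test}=p_z$. Moreover,
$$\Delta=\frac{\hat h\,(1+\langle\hat\theta,e_*\rangle)}{24\lambda},\qquad \frac12s^\top C^{\rm test}s=\frac{\hat h^2}{2\cdot24^2\lambda}.$$

**The size of $\hat h$.** Let $x_i$ be one of the $n'$ averaged examples. The variables ${\rm sign}(z_j)\,x_{ij}$ are i.i.d. signs as $j$ varies. Their mean is the probability that a sum of $n'-1$ fair signs lies in $\{-1,0\}$, which is at least $c/\sqrt{n'}$.

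The majority of $k_0$ i.i.d. signs of mean $a\ge0$ has mean at least $c\min(1,a\sqrt{k_0})$. Indeed, the derivative of that mean in $a$ is
$$k_0\binom{k_0-1}{(k_0-1)/2}\Big(\frac{1-a^2}4\Big)^{(k_0-1)/2},$$
which is nonnegative, and is at least $c\sqrt{k_0}$ for $a\le1/(2\sqrt{k_0})$. The other $N-n'$ examples contribute independent fair signs. Hence
$$E\hat h\ge c\,\frac{n'}N\min\big(1,\sqrt{k_0/n'}\big)\ge c\,\varepsilon_* .$$

For every $i$ we have $E[\hat h\,h_z(x_i)]\ge0$. This follows from exchangeability for the averaged examples and from independence for the others. So $E\Delta\ge c\,E\hat h\ge c\,\varepsilon_*$.

Also $E\hat h^2\ge(E\hat h)^2+(N-n')/N^2$. Either $n'\le N/2$, or $n'=N$ and $(E\hat h)^2\ge c/N$. In both cases $E\hat h^2\ge c(1/N+\varepsilon_*^2)$.

Finally, only finitely many states can occur. Restrict the loss to their span together with $e_*$. This preserves the trajectories and the final minima, and it does not increase derivative bounds or singular values. ∎

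## 6. Other Related Work

The closest published bounds come from algorithmic stability. Hardt et al. (2016) and Kuzborskij and Lampert (2018) treat nonconvex SGD with decaying steps. Richards and Rabbat (2021) treat gradient descent under the smoothness conditions (1), with a bound exponential in the accumulated negative curvature. Hardt et al. also use the fact that a given example is unlikely to be drawn during an initial phase. Our set $R_*$ extends that idea to phases chosen by the data. Our second-moment argument follows the pattern of Bousquet and Elisseeff (2002).

Bounds that improve with temperature are known for Langevin dynamics, where isotropic noise is injected (Mou et al., 2018; Harel et al., 2025). Neu et al. (2021) introduced virtual Gaussian noise to study plain SGD, at the price of sensitivity terms at perturbed parameters. Peng et al. (2026) and Partohaghighi (2026) refine this approach. Clerico et al. (2025) use Hessians along the trajectory together with the density of a random initialization. Tuci et al. (2026) use Jacobian singular values to bound the dimension of an attractor, and their bound retains a mutual information term. Amir et al. (2021) separate single-pass SGD from gradient descent for nonsmooth convex losses. We know of no published result with matching temperature rates for nonconvex SGD without injected noise.

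Several of our tools have precedents:

- Lemma 5 combines priors built from leave-out runs (Negrea et al., 2019) with the data-rate principle of control theory, by which tracking a system costs the sum of its unstable log-expansions (Nair and Evans, 2004).
- Lemma 6 uses a betting statistic of the kind in Jang et al. (2023). Without unstable curvature, its rate has the form obtained by Feldman and Vondrák (2018) for stable algorithms.
- Section 5 combines the majority-vote attack from adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015) with the idea of making gradient steps simulate a computation (Abbe et al., 2021).

## 7. Conclusion and Discussion

For fixed budgets of unstable curvature, SGD noise does reduce the worst-case gap and the worst-case shift-curvature. The reduction begins near $T=\tau\mathcal A/N$, where the examples exposed to instability stop covering the training set. When the smoothness constants and the weight-decay time are bounded and the budget for $\mathcal A$ is at least of order $\log N$, the rates are sharp up to logarithms. The effect needs no preference for flatter minima, so it is separate from the mechanism proposed by Bradley et al.

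The results have several limitations. We do not bound $\mathcal A$ or $\mathcal K$ for particular networks, and temperature may itself change them. A run that stays unstable accumulates both without limit, so the theorems say nothing about a steady state that keeps moving between basins. The test loss here is the population loss, with no distribution shift. We do not claim that the dependence on $\Lambda$ is optimal. Finally, our lower bound varies the temperature through the batch size and takes $\lambda L$ to be a large constant. We have not proved it for small steps.

## Appendix A. Deleting One Example

### A.1 Basic estimates

Let $b_{w,i}$ be $T$ times the number of uses of example $i$ in window $w$. A window meets at most $mB/N+2$ epochs. Hence
$$\beta(w)=\sum_{i\in I}b_{w,i},\qquad b_{w,i}\le\bar b:=\frac{3\tau}{n_0},\qquad \sum_ib_{w,i}\le\tau,\qquad \nu(w)\le\frac{200\Lambda}\tau\max_v\beta(v). \tag{5}$$
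In particular, every singleton is light.

Let $t$ lie in window $w$, and suppose that $e=y-\theta_t$ satisfies $|e|\le r_w$. Write $\bar J=\partial_\theta F^I_t(y)$. By (1),
$$\|\bar J-J_t\|\le\nu_t,\qquad |F^I_t(y)-\theta_{t+1}-\bar Je|\le\nu_t|e|+G\beta_t . \tag{6}$$
Put $\bar A_t=\log^+(\|\bar J\|/\kappa)$. Since $\kappa\ge1/2$, it follows that
$$|\bar A_t-A_t|\le2\nu_t,\qquad |F^I_t(y)-\theta_{t+1}|\le\kappa\exp\big(\min(A_t,\bar A_t)+4\nu_t\big)|e|+G\beta_t . \tag{7}$$

### A.2 Proof of Lemma 4

Take $I=\{i\}$ with $i$ tame. In one of the two runs, the window sums $A(w),\dots,A(v)$ add up to at most $v-w+2$ whenever $w$ uses $i$ and $v\ge w$.

Unroll (7) for as long as the two runs stay within the radii $r_v$. Throughout window $v$, including its end, the input $G\beta(w)$ from window $w\le v$ is multiplied by at most
$$\exp\big(1+1.04(v-w+1)\big)\,8^{-(v-w-1)_+}\le50\cdot2^{w-v}.$$
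So the distance between the runs is at most $r_v/2$. Since $r_{v+1}\ge r_v/2$, induction shows that (7) applies at every step.

Write $\nu_i(u)$ and $r_{i,u}$ for the quantities associated with $I=\{i\}$. By (5),
$$\sum_ir_{i,u}\le200G\tau,\qquad \sum_i\nu_i(u)\le200\Lambda .$$
We may therefore take $h_i=2\Lambda r_{i,W}/(G\tau)$, and then $\sum h_i\le400\Lambda$.

By (7), the values of $A(u)$ in the two runs differ by at most $2\nu_i(u)\le1/50$. So any interval on which $\sum(A(u)-1)$ is positive in either run lies in $\mathcal E$. Consequently, both versions of $z_w$ vanish outside $\mathcal E$, and they differ by at most $2\sum_{u\in\mathcal E}\nu_i(u)$.

Let $d_i$ be the minimum of this number and $1$. Then $\sum d_i\le\min(N,1600\Lambda\mathcal A)$. This is at most $Ck$, because $\Lambda\le\tau/T$ and $\mathcal A\le\mathcal K$. ∎

## Appendix B. Guessing the Output: Proof of Lemma 5

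**The guessing process.** Start from $y_0=\theta_0$. At the beginning of each window $w$, simulate the maps $F^I_t$ through the window. If the simulation has $\sum_t\bar A_t\le1/2$, or if $r_w=0$, accept it.

Otherwise, draw an integer $l\ge1$ with probability $2^{-l}$, set $\delta^2=r_w^2/(2000\,l)$, and redo the window with the transitions
$$y_{t+1}\sim\mathcal N\big(F_t^I(y_t),\ \delta^2(M_t-I)\big),\qquad M_t=\max\Big(I,\frac{\bar J^{\,2}}{(\kappa+\nu_t)^2}\Big).$$
Here $\bar J=\partial_\theta F^I_t(y_t)$ is symmetric, the $I$ inside matrix expressions is the identity, and the maximum acts on eigenvalues. Let $\pi_I$ be the law of $y_{t_f}$. It uses no deleted example.

Fix the training set and a light $I$. Put $e_t=y_t-\theta_t$, consider one window $w$, and write $r=r_w$. We claim that if the error starts at most $r/4$ (and at $0$ in the first window), then it ends at most $r/8$ with probability at least $e^{-512K(w)}$. Since $r_{w+1}\ge r_w/2$, multiplying over the windows proves the lemma.

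If $r=0$, nothing has been deleted yet and the error is zero. So assume $r>0$. Index time from the start of the window, and note that $G\beta(w)\le r/100$.

**Accepted windows.** Suppose that $\sum\bar A_t\le1/2$ or $A(w)\le1/2$. By induction, (7) gives for the noiseless simulation
$$|e_t|\le2\big(\kappa^t|e_0|+r/100\big).$$
This is always below $r$, and it is at most $r/8$ at the end of the window. So an accepted simulation always succeeds.

If $A(w)\le1/4$, then (7) also gives $\sum\bar A_t\le1/4+1/50$, and the simulation is accepted. A rejected window therefore has $K(w)\ge A(w)>1/4$.

**Rejected windows.** Condition on $l=\lceil K(w)\rceil\le4K(w)$. Let $\bar e_t=F^I_t(y_t)-\theta_{t+1}$ and $q_t=\kappa+2\nu_t$. While $|e_t|\le r$, Weyl's inequality and (6) give
$$\tfrac12\log\det M_t\le K_t,\qquad |M_t^{-1/2}\bar e_t|\le q_t|e_t|+G\beta_t . \tag{8}$$

Define a *guided* process by reweighting each transition in proportion to $\exp(-|e_{t+1}|^2/2\delta^2)$. Completing the square shows that under the guided law
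$$e_{t+1}\sim\mathcal N\big(M_t^{-1}\bar e_t,\ \delta^2(I-M_t^{-1})\big).$$
The log-density of the guided transition with respect to the original one is
$$\tfrac12\log\det M_t+\frac{|M_t^{-1/2}\bar e_t|^2-|e_{t+1}|^2}{2\delta^2}. \tag{9}$$
Both formulas remain valid on the eigenspace where $M_t$ is the identity.

We first show that the guided process succeeds with probability at least $1/2$. Let $\varrho_0=|e_0|$ and $\varrho_{t+1}=q_t\varrho_t+G\beta_t$. Then $\varrho_t\le e^{0.04}(\kappa^t|e_0|+r/100)$. This is always at most $0.3r$, and it is at most $r/16$ at the end of the window.

Let $D_t=(|e_t|-\varrho_t)_+$ be the distance from $e_t$ to the ball of radius $\varrho_t$, and stop when $D_t$ first exceeds $r/16$. Before that time, (8) shows that the conditional mean of $e_{t+1}$ is within $q_tD_t$ of the next ball. The total conditional variance is at most $\delta^2\log\det M_t\le2\delta^2K_t$. Hence
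$$E[D_{t+1}^2\mid\text{past}]\le e^{8\nu_t}D_t^2+2\delta^2K_t .$$
So $\exp(-8\sum_{u<t}\nu_u)D_t^2+2\delta^2\sum_{u\ge t}K_u$, with sums inside the window, is a nonnegative supermartingale up to the stopping time. By the maximal inequality, the probability of stopping is at most
$$512\,e^{0.08}\delta^2K(w)/r^2\le1/2 .$$
A path that does not stop has $|e_t|\le r/2$ throughout and ends with error at most $r/8$.

Next, sum (9) along such a path. By (8) and telescoping, the sum is at most
$$K(w)+\frac1{2\delta^2}\Big[|e_0|^2+\sum_t\big((q_t|e_t|+G\beta_t)^2-|e_t|^2\big)\Big].$$
Each summand is at most $2r(\nu_tr+G\beta_t)$, so the bracket is at most $r^2/16+r^2/25\le r^2/8$. The total is therefore at most $126\,l$.

The original process thus succeeds with probability at least
$$2^{-l}\cdot\tfrac12e^{-126l}\ge e^{-128l}\ge e^{-512K(w)} .\qquad∎$$

## Appendix C. Deleting a Random Set: Proof of Lemma 6

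**Scalar functions.** Let $f(x,\theta)\in[-1,1]$ have mean zero in $x$ and be $2\Lambda/(G\tau)$-Lipschitz in $\theta$. We allow $f$ to depend on the examples outside $R$. With $f_i=f(x_i,\hat\theta)$, we show that
$$P\Big(\mathcal K\le Q,\ \sum_{i\in R}f_i>C\sqrt{\Lambda Q|R|}\Big)\le e^{-Q}. \tag{10}$$

This is trivial if $\Lambda Q>|R|$. Otherwise let $\eta=c_0\sqrt{Q/(\Lambda|R|)}$, so that $\Lambda\eta\le c_0$. Let $I$ contain each element of $R$ independently with probability $\eta$, and define
$$\Xi=E_I\int\prod_{i\in I}\Big(1+\frac{f(x_i,y)}2\Big)\,\pi_I(dy).$$
For fixed $I$, neither $f$ nor $\pi_I$ depends on the examples in $I$. So $E\,\Xi=1$, and $\Xi\le e^Q$ except with probability $e^{-Q}$.

We now bound $\Xi$ from below for a fixed training set with $\mathcal K\le Q$. Tilt the law of $I$ by the factor $\prod_{i\in I}(1+f_i/2)$. The normalizing constant is $\prod_{i\in R}(1+\eta f_i/2)$. Under the tilted law the inclusions remain independent, each with probability at most $2\eta$.

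By (5), under the tilted law we have $E\exp(\beta(w)/\bar b)\le\exp(4\eta\tau/\bar b)$ and $Er_W\le400G\eta\tau$. Markov's inequality, with a union bound over the windows for the first event, shows that each of the following has probability at least $7/8$:
$$\max_w\beta(w)\le4\eta\tau+\bar b\log8W,\qquad r_W\le3200\,G\eta\tau,\qquad |I|\le16\eta|R| .$$

Suppose that all three hold. Then (5) gives $\nu(w)\le1400c_0$, so $I$ is light. By Lemma 5, a set of $y$ of $\pi_I$-measure at least $e^{-512Q}$ satisfies $|f(x_i,y)-f_i|\le800\Lambda\eta$ for all $i$. For these $y$,
$$1+f(x_i,y)/2\ge(1+f_i/2)\,e^{-1600\Lambda\eta}.$$
It follows that
$$\Xi\ge\tfrac58\exp\big(-512Q-C\Lambda\eta^2|R|\big)\prod_{i\in R}(1+\eta f_i/2).$$
Now use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Whenever $\Xi\le e^Q$, we obtain
$$\sum_{i\in R}f_i\le C\big(Q/\eta+\Lambda\eta|R|\big)\le C\sqrt{\Lambda Q|R|}.$$
This proves (10). Taking $f=\pm\xi$ proves Lemma 6 for the gap.

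**The shift observable.** Split $R$ into $R_1$ and $R_2$ by independent fair coins. For $z\in\mathcal T$, let $v(z)$ be the unit vector along
$$\sum_{j\in R_2}\big[\partial_\theta U(x_j,z)-\partial_\theta U^{\rm test}(z)\big],$$
or a fixed unit vector if this sum vanishes. The function $f(x,\theta)=\langle v(\psi(\theta)),\xi(x,\theta)\rangle$ has the required Lipschitz bound by Section 4.1, and it depends on no example in $R_1$. So for each split, (10) applies to $f$ and $R_1$.

Let $S_1$ and $S_2$ be the sums of $\xi(x_i,\hat\theta)$ over the two halves. Since $\langle v(\psi(\hat\theta)),S_2\rangle=|S_2|$,
$$\sum_{i\in R_1}f_i\ge|S_2|-|S_1-S_2|\ge\tfrac12|S_1+S_2|-\tfrac32|S_1-S_2| .$$
For every training set, $|S_1-S_2|^2$ has mean at most $|R|$ over the coins. So $|S_1-S_2|\le2\sqrt{|R|}$ with probability at least $3/4$.

Hence, for a large enough constant $C$, any training set with $\mathcal K\le Q$ and $|S_1+S_2|^2>C\Lambda Q|R|$ triggers the event in (10) for at least three quarters of the splits. By Fubini's theorem, such training sets have probability at most $\frac43e^{-Q}$. ∎
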